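\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}

\begin{document}

\title{Exponentials determine the covariance after a diagonal transformation of a multivariate normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a function is applied to each coordinate of a multivariate normal vector, the new covariances
are power series in the old ones. Morrison, Baptista, and Basor found these series by computing all
mixed Gaussian moments and resumming them. In this paper, we prove their formula in two short
paragraphs without computing any moment. It is enough to check the formula on exponential functions,
and for these it is the Gaussian moment generating function. We also deduce their estimate for the
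transformed precision matrix, with its restriction on the dimension removed, and illustrate the
estimate on two graphs.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}
The dependence structure of a multivariate normal vector can be read from two matrices: zeros of the
covariance mark independent pairs, and zeros of the precision mark conditionally independent pairs.
Applying a nonlinear function $f$ to each coordinate, as in the nonparanormal model \cite{LLW},
destroys normality. Morrison, Baptista, and Basor \cite{MBB} showed that much of the matrix
structure survives nonetheless. Their main theorem \cite[Theorem 2.2]{MBB} is an exact formula for
the transformed covariance in terms of the derivatives of $f$ at zero, and their results on the
precision matrix are derived from it.

Several proofs of the formula are available. The original one establishes convergence with Gamma
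function estimates, evaluates every mixed moment by the Isserlis--Wick count of pairings
\cite{Isserlis}, and resums the result through a sequence of index changes. Morrison and Basor
\cite[Section 3]{MB} give a shorter and more general version, which still consists of a convergence
lemma, the count of pairings, and a resummation. They also give a transform argument
\cite[Section 4]{MB}, which is the closest to ours because it too rests on Gaussian expectations of
exponentials. That argument needs $f$ to be given by a Fourier integral, a Fourier sum, or a
one-sided Laplace integral, which leaves out $f(x)=\sinh x$, for instance. The formula can also be
reached from classical results. Mehler's expansion \cite{Mehler,Janson} gives it after one proves
orthogonality and completeness of the Hermite polynomials and converts Hermite coefficients into
Taylor coefficients. Price's theorem \cite{Price} on derivatives with respect to the covariance gives
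it after a Taylor remainder estimate and a similar conversion. A series of the same type is used for
neural networks in \cite{WNM}.

In this paper, we replace all of these steps by two observations:
\begin{enumerate}
\item For the pair of functions $e^{sx}$ and $e^{tx}$, the formula is the Gaussian moment generating
function.
\item Both sides of the formula are bilinear in the Taylor coefficients of the pair, so this one case
implies all others.
\end{enumerate}
Besides the moment generating function, the proof uses only Fubini's theorem and the uniqueness of
power series coefficients. The exponentials serve as test functions, so $f$ does not have to be
represented in terms of them.

Checking an identity on exponentials and comparing coefficients is an old device. It underlies the
umbral calculus \cite{RR}, and it is a standard way to derive Wick's theorem, Hermite orthogonality,
and the formal rule $\E[\Phi(X)]=\exp(\frac12\nabla^T\Sigma\nabla)\Phi(0)$; see \cite{Janson} for
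background. We claim neither the device nor the formula as new. The simplification comes from
applying the device directly to the final statement, which makes those intermediate results
unnecessary.

Section~\ref{sec:mom} contains the whole proof of the main theorem, and the later sections are
supplements to it. Section~\ref{sec:inv} treats the precision matrix, Section~\ref{sec:ex} looks at
chain and star graphs, and Section~\ref{sec:con} concludes. Appendix~\ref{sec:app} extends the
formula beyond the growth condition under which it is proved in \cite{MBB}.

\section{Moments of the transformed vector}\label{sec:mom}
Let $X\sim\rho=\mathcal N(0,\Sigma_\rho)$ in $\mathbb R^d$, and write
$\sigma_{ij}=(\Sigma_\rho)_{ij}$, so that $\sigma_{ii}>0$ is the variance of $X_i$. Let $\pi$ be the
law of $(f(X_1),\dots,f(X_d))$, and let $\Sigma_\pi=(\tau_{ij})$ be its covariance matrix. The
precision matrices, when they exist, are $\Gamma_\rho=\Sigma_\rho^{-1}$ and
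$\Gamma_\pi=\Sigma_\pi^{-1}$.

\subsection{The class of transformations}
We call $f\colon\mathbb R\to\mathbb R$ \emph{admissible} if, for some constants $C,K>0$,
\begin{equation}\label{eq:adm}
f(x)=\sum_{p\ge0}\frac{f^{(p)}(0)}{p!}\,x^p\quad\text{for all }x,
\qquad |f^{(p)}(0)|\le CK^p\quad\text{for all }p.
\end{equation}
The standing assumption in \cite{MBB} is that the derivatives at zero are bounded (see Lemma 2.1
there, and the summary of hypotheses in \cite[Section 1]{MB}). A remark after that lemma allows
polynomial or geometric growth. Condition \eqref{eq:adm} covers all three cases. Following
\cite{MBB}, we put
\begin{equation}\label{eq:F}
F_k(x)=\sum_{u\ge0}\frac{f^{(2u+k)}(0)}{u!}\,x^u,
\qquad G_{kij}(x)=F_k(\sigma_{ii}x)F_k(\sigma_{jj}x).
\end{equation}
For a second function $h$, we define $H_k$ from $h$ as $F_k$ is defined from $f$.

\subsection{Transformation of covariance entries}
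Formula \eqref{eq:odd} below is \cite[Theorem 2.2]{MBB}.

\begin{theorem}\label{thm:main}
Suppose $f$ and $h$ are admissible. Then for all $i$ and $j$, equal or not,
\begin{equation}\label{eq:main}
\E[f(X_i)h(X_j)]=\sum_{k\ge0}F_k(\sigma_{ii}/2)\,H_k(\sigma_{jj}/2)\,\frac{\sigma_{ij}^k}{k!},
\end{equation}
and the series converges absolutely. In particular, if $f$ is odd, then
\begin{equation}\label{eq:odd}
\tau_{ij}=\sum_{k\ \mathrm{odd}}G_{kij}(1/2)\,\frac{\sigma_{ij}^k}{k!}.
\end{equation}
\end{theorem}

\begin{proof}
First let $f(x)=e^{sx}$ and $h(x)=e^{tx}$ with $s,t$ real. These functions are admissible, with
$F_k(x)=s^ke^{s^2x}$ and $H_k(x)=t^ke^{t^2x}$. So \eqref{eq:main} reads
\begin{equation}\label{eq:mgf}
\E\big[e^{sX_i+tX_j}\big]=e^{\sigma_{ii}s^2/2+\sigma_{jj}t^2/2+\sigma_{ij}st},
\end{equation}
which is the identity $\E[e^W]=e^{\operatorname{Var}(W)/2}$ for the centered normal variable
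$W=sX_i+tX_j$.

Now let $f$ and $h$ be any admissible functions, with common constants $C,K$. Insert the series
\eqref{eq:adm} on the left of \eqref{eq:main} and the series \eqref{eq:F} on the right. If every term
is replaced by its absolute value, the two sides are at most
\[
C^2\,\E\big[e^{K|X_i|+K|X_j|}\big]
\qquad\text{and}\qquad
C^2e^{K^2(\sigma_{ii}/2+\sigma_{jj}/2+|\sigma_{ij}|)}.
\]
Both are finite, the first by $e^{|x|}\le e^x+e^{-x}$ and \eqref{eq:mgf}. By Fubini's theorem we may
therefore collect terms and write the two sides as absolutely convergent sums
\[
\sum_{p,q\ge0}\ell_{pq}\,f^{(p)}(0)\,h^{(q)}(0)
\qquad\text{and}\qquad
\sum_{p,q\ge0}r_{pq}\,f^{(p)}(0)\,h^{(q)}(0),
\]
where the numbers $\ell_{pq}$ and $r_{pq}$ do not depend on $f$ or $h$. The exponential case says
that $\sum\ell_{pq}s^pt^q=\sum r_{pq}s^pt^q$ for all real $s,t$. Hence $\ell_{pq}=r_{pq}$ for all
$p,q$, which proves \eqref{eq:main}. If $f$ is odd, then each $f(X_i)$ has mean zero and $F_k=0$ for
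even $k$, so taking $h=f$ gives \eqref{eq:odd}.
\end{proof}

No further work is needed for functions that are not odd. Taking $h=1$ in \eqref{eq:main} gives
$\E[f(X_i)]=F_0(\sigma_{ii}/2)$. Thus the term $k=0$ is the product of the means, and
\begin{equation}\label{eq:cov}
\operatorname{Cov}\big(f(X_i),h(X_j)\big)
=\sum_{k\ge1}F_k(\sigma_{ii}/2)\,H_k(\sigma_{jj}/2)\,\frac{\sigma_{ij}^k}{k!}.
\end{equation}
This is the generalization in \cite[Theorem 3.3]{MB}. Every term contains the factor $\sigma_{ij}$,
so each zero of $\Sigma_\rho$ is also a zero of $\Sigma_\pi$.

\begin{example}\label{ex:sin}
For $f(x)=\sin x$ and odd $k$, we have $F_k(x)=(-1)^{(k-1)/2}e^{-x}$. As in \cite{MBB}, this gives
$\tau_{ij}=e^{-(\sigma_{ii}+\sigma_{jj})/2}\sinh\sigma_{ij}$.
\end{example}

\section{Consequences for the inverse covariance}\label{sec:inv}
We next ask what happens to a precision matrix near the identity. Let $\Gamma_\rho=I+B$, where $B$
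has zero diagonal and operator norm $\|B\|\le\delta<1$. Put
\[
\epsilon=\frac{\delta}{1-\delta},\qquad
\kappa=\sum_{k\ge1}\frac{F_k(1/2)^2}{k!},\qquad
\lambda=F_1(1/2)^2.
\]
The estimates below appear in \cite[Theorem 3.5 and the discussion after it]{MBB} for odd $f$ with
$d\epsilon$ bounded, and in \cite[Section 3]{SLM} for functions of any parity with $d$ fixed. We
assume only that $\epsilon\le\epsilon_0$ for some fixed $\epsilon_0$, which is automatic if
$d\epsilon$ is bounded. The constants in $O(\cdot)$ depend only on $f$ and $\epsilon_0$, and for
matrices the notation refers to the operator norm.

We split $\Sigma_\pi$ into a linear part, a multiple of the identity, and a remainder, as is also
done for kernel matrices \cite{EK}. The dimension drops out because we bound the remainder by its row
sums, where \cite{MBB,SLM} use the Hilbert--Schmidt norm.

\begin{theorem}\label{thm:prec}
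Suppose $f$ is admissible. Then, uniformly in $d$,
\[
\Sigma_\pi=\kappa I-\lambda B+O(\epsilon^2).
\]
If $f$ is not constant and $\epsilon$ is below a threshold depending only on $f$, then also
\[
\Gamma_\pi=\frac1\kappa I+\frac{\lambda}{\kappa^2}B+O(\epsilon^2).
\]
\end{theorem}

\begin{proof}
We have $\|\Sigma_\rho\|\le1/(1-\delta)=1+\epsilon$, so all $\sigma_{ij}$ are bounded. The identities
$\Sigma_\rho-I=-B\Sigma_\rho$ and $\Sigma_\rho-I+B=B^2\Sigma_\rho$, together with $B_{ii}=0$, give
\begin{equation}\label{eq:near}
\|\Sigma_\rho-I\|\le\epsilon,\qquad
\|\Sigma_\rho-I+B\|\le\epsilon^2,\qquad
|\sigma_{ii}-1|\le\epsilon^2.
\end{equation}
By \eqref{eq:adm}, $|F_k(x)|\le CK^ke^{K^2|x|}$ for all complex $x$. Hence $F_1$ and
$V(x)=\sum_{k\ge1}F_k(x/2)^2x^k/k!$ are entire, and so Lipschitz on bounded sets.

Take $h=f$ in \eqref{eq:cov}. The terms with $k=1$ form the matrix $D\Sigma_\rho D$, where $D$ is
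diagonal with $D_{ii}=F_1(\sigma_{ii}/2)=F_1(1/2)+O(\epsilon^2)$. By \eqref{eq:near},
\[
D\Sigma_\rho D=\lambda(I-B)+O(\epsilon^2).
\]
It remains to bound $R=\Sigma_\pi-D\Sigma_\rho D-(\kappa-\lambda)I$. Since
$\tau_{ii}=V(\sigma_{ii})=\kappa+O(\epsilon^2)$, we have $R_{ii}=O(\epsilon^2)$. For $j\ne i$, the
entry $R_{ij}$ consists of the terms $k\ge2$ of \eqref{eq:cov}, so it is $O(\sigma_{ij}^2)$ by the
bound on $F_k$. Moreover,
\[
\sum_{j\ne i}\sigma_{ij}^2\le\|\Sigma_\rho-I\|^2\le\epsilon^2.
\]
The norm of a symmetric matrix is at most its largest absolute row sum, so $R=O(\epsilon^2)$. This
proves the first estimate.

By \eqref{eq:cov}, $\kappa$ is the variance of $f(Z)$ for a standard normal $Z$, so $\kappa>0$ when
$f$ is not constant. Then $\Sigma_\pi=\kappa(I-A)$ with
$A=(\lambda/\kappa)B+O(\epsilon^2)=O(\epsilon)$. Once $\|A\|\le1/2$, the Neumann series gives
$(I-A)^{-1}=I+A+O(\epsilon^2)$, which is the second estimate.
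\end{proof}

Thus a zero of $\Gamma_\rho$ becomes an entry of size $O(\epsilon^2)$ in $\Gamma_\pi$, while edge
weights are multiplied by $\lambda/\kappa^2$ to first order. Edges remain visible at this order only
if $\lambda\ne0$; this fails, for example, for $f(x)=x^3-3x$.

\section{Applications to two graphs}\label{sec:ex}
We revisit two graphs from \cite[Section 4]{MBB}, with $f(x)=\sin x$. By Example~\ref{ex:sin},
$\kappa=(1-e^{-2})/2$ and $\lambda=e^{-1}$, so $1/\kappa\approx2.313$ and
$\lambda/\kappa^2\approx1.968$.

\subsection{Chain graph}
Join $d\ge3$ nodes in a closed chain with weight $\alpha$ on each edge. Then $\|B\|=2|\alpha|$, so
for small $\alpha$ the error in Theorem~\ref{thm:prec} is $O(\alpha^2)$ however long the chain is.
Bounded $d\epsilon$ would require $\alpha=O(1/d)$. For $\alpha=1/22$, the leading terms of
$\Gamma_\pi$ are $2.313$ on the diagonal and $0.0895$ on the edges. The values reported in \cite{MBB}
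for $d=8$ are $2.317$ and $0.0895$.

\subsection{Star graph}
Join one node to $d-1$ others with weight $\alpha$ on each edge. Then $\|B\|=|\alpha|\sqrt{d-1}$, so
Theorem~\ref{thm:prec} allows $\alpha$ to be a small multiple of $d^{-1/2}$. Bounded $d\epsilon$
would require $\alpha=O(d^{-3/2})$. For $d=5$ and $\alpha=1/11$, the leading term on the edges is
$0.1789$, against the reported $0.1795$.

\section{Conclusion}\label{sec:con}
The covariance formula of \cite{MBB} is the Gaussian moment generating function, expanded in $s$ and
$t$, with each monomial $s^pt^q$ replaced by $f^{(p)}(0)f^{(q)}(0)$. This also explains its shape.
The factors $e^{\sigma_{ii}s^2/2}$ and $e^{\sigma_{jj}t^2/2}$ produce the two copies of $F_k$, and
the factor $e^{\sigma_{ij}st}$ produces the sum over $k$.

The resulting estimate for the precision matrix is uniform in the dimension, but it still requires
$\Gamma_\rho$ to be close to the identity. We have not addressed how much of the graph can be read
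from $\Gamma_\pi$ when the dependence is strong.

\appendix
\section{Transformations with faster growing derivatives}\label{sec:app}
Nothing above depends on this appendix. The displayed statement of \cite[Theorem 2.2]{MBB} does not
repeat the growth assumption on which its proof relies, so one may ask whether the assumption can be
dropped. We show that \eqref{eq:odd} holds whenever the quantities in it are defined. The argument is
the usual $L^2$ approximation behind Mehler's expansion, combined with Abel's limit theorem. It uses
the standard fact that polynomials are dense in $L^2$ of a normal law on $\mathbb R$
\cite[Chapter 2]{Janson}.

\begin{theorem}
Suppose $f$ is odd and equals its Taylor series at zero on all of $\mathbb R$. Suppose that, for all
$i$ and $k$, $\E[f(X_i)^2]<\infty$ and the series $F_k(\sigma_{ii}/2)$ converges. Then
\eqref{eq:odd} holds.
\end{theorem}

\begin{proof}
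Let $Z$ be standard normal with density $\phi$, and let $\He_k=(-1)^k\phi^{(k)}/\phi$, a polynomial
of degree $k$. Fix $i$ and put $a=\sigma_{ii}$. We first show that
\begin{equation}\label{eq:herm}
\E\big[f(\sqrt b\,Z)\He_k(Z)\big]=b^{k/2}F_k(b/2)\qquad(0<b\le a).
\end{equation}
Integrating by parts $k$ times gives $\E[e^{sZ}\He_k(Z)]=s^ke^{s^2/2}$. So $\E[Z^p\He_k(Z)]/p!$
equals $1/(2^uu!)$ if $p=2u+k$ for an integer $u\ge0$, and vanishes otherwise. Thus \eqref{eq:herm}
holds whenever the Taylor series of $f$ may be integrated term by term. Since $F_1(a/2)$ converges,
$|f^{(2u+1)}(0)|\le M\,u!\,(2/a)^u$ for some $M$. With $(2u+1)!\ge4^u(u!)^2$, this gives
\[
\sum_{p\ge0}\frac{|f^{(p)}(0)|}{p!}\,|x|^p\le M|x|\,e^{x^2/(2a)},
\]
which justifies termwise integration for $b<a$.

Now let $b\uparrow a$. The right side of \eqref{eq:herm} tends to its value at $a$ by Abel's theorem.
The left side equals $b^{-1/2}\int f(x)\He_k(x/\sqrt b)\phi(x/\sqrt b)\,dx$. For $a/2\le b\le a$,
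the integrand is bounded by a constant times $|f(x)|(1+|x|)^k\phi(x/\sqrt a)$, which is integrable by
the Cauchy--Schwarz inequality. Dominated convergence gives \eqref{eq:herm} at $b=a$.

Define a sequence $T_if$ by $(T_if)_k=\E[f(\sqrt{\sigma_{ii}}\,Z)\He_k(Z)]/\sqrt{k!}$, and let
$r=\sigma_{ij}/\sqrt{\sigma_{ii}\sigma_{jj}}$. By \eqref{eq:herm}, formula \eqref{eq:odd} is
equivalent to
\begin{equation}\label{eq:l2}
\E[f(X_i)f(X_j)]=\sum_{k\ge0}r^k\,(T_if)_k\,(T_jf)_k.
\end{equation}
By Theorem~\ref{thm:main}, this holds for odd polynomials. Choose polynomials $P_n\to f$ in $L^2$ of
the marginal with the largest variance. Passing to odd parts, we may assume that they are odd. Every
other marginal density is at most a constant times that one, so $P_n(X_i)\to f(X_i)$ in $L^2$ for all
$i$. Applying \eqref{eq:l2} with $j=i$ to $P_n-P_m$ shows that $T_iP_n$ is a Cauchy sequence in
$\ell^2$. Its limit is $T_if$, because each coordinate converges by the Cauchy--Schwarz inequality.
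Since $|r|\le1$, both sides of \eqref{eq:l2} pass to the limit from $P_n$ to $f$.
\end{proof}

\end{document}
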